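\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{enumitem}
\setlist{nolistsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sle}{\leq_{\mathrm{sos}}}
\newcommand{\sge}{\geq_{\mathrm{sos}}}

\begin{document}

\title{The sample complexity of clustering subgaussian mixtures\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many points an efficient algorithm needs to locate every center of an arbitrary subgaussian mixture in $\R^m$ with separation $\Delta$ and smallest weight $w$.
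When $\Delta^2$ is below both $1/w$ and $\sqrt m$, the answer is $w^{-2}(m/\Delta^4)^{t}$ with $t=\lceil\log(1/w)/\log\Delta^2\rceil$, up to an arbitrarily small power of $m$.
We attain this bound by semidefinite programming, and we prove a matching lower bound for low-degree polynomials.
The upper bound rests on a sum-of-squares certificate derived from Kato's inequality for accretive operators.
The same certificate shows that a lift of the $k$-means semidefinite program denoises every subgaussian mixture, with no separation assumption.
\end{abstract}

\section{Introduction}

For each $a\in[k]$, let $\mathcal D_a$ be an unknown distribution on $\R^m$ with mean $\gamma_a$.
We assume only that it is subgaussian, in units for which
\begin{equation}\label{eq.subg}
\E_{x\sim\mathcal D_a}\,e^{\ip{v}{x-\gamma_a}}\leq e^{|v|^2/2}\qquad\text{for all }v\in\R^m.
\end{equation}
Here and below, $|\cdot|$ is the Euclidean norm.
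We observe independent, unlabeled points $x_1,\ldots,x_N$, of which $n_a\geq wN$ come from $\mathcal D_a$, and the centers satisfy $\Delta_{ab}:=|\gamma_a-\gamma_b|\geq\Delta$ for $a\neq b$.
Mixon, Villar and Ward~\cite{MVW} asked how much separation and balance it takes to approximate the centers.
For efficient algorithms, the answer depends on the amount of data.
So for which $(m,N,w,\Delta)$ can the centers be found in polynomial time?

With unlimited computation, a separation of order $\sqrt{\log k}$ suffices for balanced mixtures~\cite{RV,DHPTa}.
The efficient guarantees for the model \eqref{eq.subg} fall into two groups:
\begin{itemize}
\item[(a)] those which use second moments, and need a large separation but few points, and
\item[(b)] those which use higher moments, and need a smaller separation but many points.
\end{itemize}

Group (a) contains the analysis in~\cite{MVW} of the $k$-means semidefinite program (SDP) of Peng and Wei~\cite{PW}, which requires $\Delta\gtrsim k$ for balanced mixtures.
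Fei and Chen~\cite{FC} and Giraud and Verzelen~\cite{GV} reduced this to $\Delta\gtrsim\sqrt k$.

Group (b) begins with~\cite{HL,KSS,DKS18}, which treat Gaussians and other distributions whose moment bounds have sum-of-squares proofs.
Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPTa} showed that every subgaussian distribution has such proofs, so that separation $k^{O(1/t)}$ suffices given $(mk)^{O(t)}$ points.
Conversely, statistical query algorithms have complexity $m^{\Omega(1/\epsilon)}$ at separation $k^\epsilon$, and a nearly quadratic lower bound holds at a separation of order $\sqrt k$~\cite{DKPZ}.
In general, these results locate the \emph{exponent} of the sample complexity only up to a constant factor.
(Spherical Gaussians are much easier than general subgaussians; see~\cite{LL} for algorithms and~\cite{EGV,CV} for lower bounds.)

In this paper, we find the exponent.
If $\Delta^2$ exceeds $\min\{1/w,\sqrt m\}$, then about $w^{-1}(1+m/\Delta^2)$ points suffice, which is what one would need with the labels in hand.
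Otherwise, the number of points is
\begin{equation}\label{eq.answer}
N^\star=\frac1{w^2}\bigg(\frac{m}{\Delta^4}\bigg)^{t},\qquad t=\bigg\lceil\frac{\log(1/w)}{\log\Delta^2}\bigg\rceil,
\end{equation}
where necessity is proved for low-degree polynomials.
The ceiling appears in both the upper and the lower bound, so the sample complexity is a staircase in $\Delta$.

Our relaxations come from the sum-of-squares hierarchy~\cite{Las}.
Encode an $n$-element subset of $[N]$ by its indicator $z$.
A \textbf{pseudoexpectation of degree $d$ on $n$-subsets} is a linear functional $\pE$ on polynomials in $z$ of degree at most $d$ which has $\pE1=1$, is nonnegative on squares, and vanishes on multiples of $z_i^2-z_i$ and of $\sum_iz_i-n$.
We always take $d\geq6$ to be an even constant, so optimizing over $\pE$ is an SDP of polynomial size.
As is customary, we ignore numerical precision.
With $D_{ij}:=|x_i-x_j|^2$, our first program is
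\begin{equation}\label{eq.lift}
\text{minimize}\quad\Tr(DX)\qquad\text{subject to}\quad X=\frac N{n^2}\,\pE zz^\top,\quad\pE z_i=\frac nN\quad\forall i.
\end{equation}
Every feasible $X$ is positive semidefinite and entrywise nonnegative, with $X1=1$ and $\Tr X=N/n$.
Thus \eqref{eq.lift} tightens the Peng--Wei relaxation for $N/n$ clusters.
Following~\cite{MVW}, we view $PX$ as a denoised copy of the data matrix $P=[x_1\cdots x_N]$.

Denoising is accurate on average, and so it may overlook a few clusters.
To find all of them, we build a list $\cE$ of unit vectors that tell clusters apart.
Put $|y|_\cE:=\max_{e\in\cE}|\ip ye|$.
Given a batch of points, our second program searches for two $n$-subsets $z,z'$ whose means are far apart even though $\cE$ does not yet distinguish them.
With $v:=\frac1n\sum_i(z_i-z_i')x_i$, it reads
\begin{equation}\label{eq.pair}
\text{maximize}\quad\pE\big[|v|^2-\Delta^2/4\big]\qquad\text{subject to}\quad\frac{\pE z_iz_j'}{n^2}\leq e^{-|x_i-x_j|_\cE/\tau}\quad\forall i,j.
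\end{equation}
In \eqref{eq.pair}, $\pE$ ranges over the \emph{nonnegative multiples} of degree-$d$ pseudoexpectations in $(z,z')$, with the subset constraints imposed on both $z$ and $z'$.
Set
\[
\ell:=\log(2mN),\quad\tau:=4\sqrt\ell,\quad c_0:=\frac1{512e^4},\quad T:=\Big\lceil\frac{10\ell}{c_0}\Big\rceil,\quad B:=3(T+1).
\]

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Relax-and-separate clustering procedure.}\\
Given the points, $w$ and $\Delta$, take $n=\lfloor wN/(2B)\rfloor$ and do:
\begin{itemize}
\item[(i)] Send each point independently to one of $B$ batches, uniformly at random. Group the batches into three folds of $T+1$ batches each.
\item[(ii)] In each fold, start $\cE$ with the normalized nonzero differences of points in the first batch. For each later batch, solve \eqref{eq.pair}, then normalize the nonzero vectors $\pE[z_iz_j'v]$ and add them to $\cE$.
\item[(iii)] To compare $x_i$ and $x_j$, take the list $\cE$ of a fold containing neither. Put them in the same cluster if $|x_i-x_j|_\cE\leq2\tau$.
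\end{itemize}}}
\end{center}

\textbf{Our contribution.}
We prove that this procedure attains \eqref{eq.answer} for every subgaussian mixture, and that low-degree polynomials cannot improve on it.
The main step is to certify that no $n$ of the noise vectors have a large mean, a property called resilience in~\cite{SCV}.
The closest earlier result is the sparse singular value certificate of Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPTb}, which corresponds to $t=2$ and is proved with graph matrices.
We handle every $t$ by a different argument, based on an inequality of Kato~\cite{Kato}.
The idea of passing from Gaussian to subgaussian noise by Talagrand's comparison theorem is taken from~\cite{DHPTa}.

\textbf{Organization of this paper.}
Section~\ref{sec.summary} states the results.
Section~\ref{sec.cert} constructs the certificate, which we apply to denoising in Section~\ref{sec.denoise} and to rounding in Section~\ref{sec.round}.
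The lower bounds are proved in Section~\ref{sec.lower}.

\section{Summary of results}\label{sec.summary}

Write $x_i=\mu_i+r_i$, where $\mu_i$ is the center of the component that produced $x_i$.
The notation $\lesssim$ and the letters $C,c$ involve positive constants that depend only on the fixed parameters $t$ and $\epsilon$.

\subsection{Performance guarantee for the lifted SDPs}

The guarantee has three steps.

\textbf{Step 1: Certification.}
The extent to which noise can imitate a cluster of size $n$ is measured by
\begin{equation}\label{eq.rho}
\rho(r_1,\ldots,r_N):=\sup_{\pE}\bigg(\pE\Big|\frac1n\sum_{i=1}^Nz_ir_i\Big|^2\bigg)^{1/2},
\end{equation}
where the supremum is over pseudoexpectations of degree $d$ on $n$-subsets.
We bound it in terms of
\[
R_t(n,N):=\frac mn+\min\bigg\{\sqrt m,\ \Big(\frac Nn\Big)^{1/t}+\sqrt m\,\Big(\frac N{n^2}\Big)^{1/(2t)}\bigg\}.
\]

\begin{theorem}\label{thm.cert}
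Fix an integer $t\geq1$ and $\epsilon>0$.
There exist $d$ and $C$ such that the following holds.
Let $r_1,\ldots,r_N\in\R^m$ be independent, centered and subgaussian in the sense of \eqref{eq.subg}, let $1\leq n\leq N$, and put $R=(mN)^\epsilon R_t(n,N)$.
Then
\[
\E\rho^2\leq CR\qquad\text{and}\qquad\mathbb P(\rho^2>CR)\leq2e^{-n}.
\]
If $N\geq m^t\log(2m)$, then the same holds with $R=(N/n)^{1/t}$.
\end{theorem}

The last sentence follows from the usual argument, which bounds the empirical moments of order $2t$ in every direction.
That argument cannot give the rest of the theorem.
When $N\ll m^t$, a single Gaussian sample contributes about $m^t/N$ to the moment in its own direction, and we can afford only the square root of this.
We proceed as follows:
\begin{itemize}
\item A subset with a large mean forces a certain sum $\sum_iA_i$ of positive semidefinite matrices to have a large eigenvalue, while each $A_i$ stays small (Lemma~\ref{lem.basic}).
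\item By Kato's inequality, the ordered sums $\sum_{i_j>\cdots>i_1}A_{i_j}\cdots A_{i_1}$ cannot then all be small (Lemma~\ref{lem.kato}).
\item No sample occurs twice in such a product, and so a martingale inequality shows that these sums are small (Lemma~\ref{lem.chain}).
\end{itemize}

\textbf{Step 2: Denoising.}
The certificate controls the error of \eqref{eq.lift} for every arrangement of the centers.

\begin{theorem}\label{thm.denoise}
Take $n\leq\min_an_a$, and let $d$ and $R$ be as in Theorem~\ref{thm.cert}.
If $X$ solves \eqref{eq.lift} and $c_i$ is the $i$th column of $PX$, then
\[
\E\,\frac1N\sum_{i=1}^N|c_i-\mu_i|^2\lesssim R.
\]
\end{theorem}

For $k$ clusters of equal size $n$ and $N\geq m^t\log(2m)$, the mean squared error is $O(k^{1/t})$.
The corresponding bound in~\cite{MVW} is $O(k)$, and it requires well-separated centers in a favorable configuration.

\textbf{Step 3: Rounding.}
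Once the separation exceeds the certified noise level, every label is recovered.

\begin{theorem}\label{thm.round}
Fix an integer $t\geq1$ and $\epsilon>0$.
There exist $d$ and $C$ such that the following holds.
Suppose that $wN\geq C\ell^2$ and $\Delta\geq C\ell^{3/2}$, and that either
\begin{itemize}
\item[(i)] $\Delta^2\geq C(mN)^\epsilon R_t(wN,N)$, or
\item[(ii)] $\Delta^2\geq Cw^{-1/t}$ and $N\geq Cm^t\ell^2$.
\end{itemize}
Then with probability at least $1-1/N$, the relax-and-separate procedure returns the true partition.
\end{theorem}

The procedure is not told $k$.
The centroids of the recovered clusters estimate the $\gamma_a$ with error $O(\sqrt{(m+\ell)/n_a})$ with high probability.

\subsection{Fundamental limits of efficient clustering}

Let $\mathsf Q$ be the law of $N$ independent standard Gaussian vectors in $\R^m$.
Given a mixture, let $\mathsf P$ be the law of $N$ independent draws from it, all transformed by one Haar-distributed orthogonal matrix.
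Define
\[
\operatorname{Adv}_K:=\sup\bigg\{\frac{\E_{\mathsf P}p-\E_{\mathsf Q}p}{\sqrt{\operatorname{Var}_{\mathsf Q}p}}:\ p\text{ a nonconstant polynomial of degree at most }K\bigg\}.
\]
A vanishing advantage at degree $K\gg\log(mN)$ is a standard form of evidence that no polynomial-time test distinguishes $\mathsf P$ from $\mathsf Q$~\cite{KWB}.

\begin{theorem}\label{thm.lower}
Fix an integer $t\geq2$.
There exist $c,C>0$ such that the following holds whenever $\Delta^2\geq2$ and $K\leq\sqrt m/(2\Delta^2)$.
\begin{itemize}
\item[(i)] If $\Delta^2\leq cw^{-1/(t-1)}$, then there is a mixture of three components, with smallest weight $w$ and separation $\Delta$, for which
\[
\operatorname{Adv}_K^2\leq2\exp\big(CNw^2(K^2\Delta^4/m)^t\big)-2.
\]
\item[(ii)] If $k=2r^{t-1}$, where $r$ is a power of two with $C\leq r\leq m$, and if $\Delta^2\leq(k/2)^{1/(t-1)}$, then there is a mixture of $k$ equally weighted components with separation at least $\Delta$ for which
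\[
\operatorname{Adv}_K^2\leq2\exp\big(CNk^{-1}(K^2\Delta^4/m)^t\big)-2.
\]
\end{itemize}
In both cases, the components satisfy \eqref{eq.subg} after rescaling by a universal constant.
\end{theorem}

Together, Theorems~\ref{thm.round} and~\ref{thm.lower} give the precise form of \eqref{eq.answer}.

\begin{corollary}\label{cor.main}
Let $m\to\infty$ with $w\asymp m^{-\alpha}$, $\Delta^2\asymp m^\beta$ and $N\asymp m^\nu$, where $\alpha,\beta>0$, $\nu>\alpha$, $\beta\neq1/2$, and $\alpha/\beta$ is not an integer.
Put
\[
\nu^\star:=\begin{cases}\alpha+\max\{1-\beta,0\}&\text{if }\beta>\min\{\alpha,1/2\},\\[2pt]2\alpha+\lceil\alpha/\beta\rceil(1-2\beta)&\text{if }\beta<\min\{\alpha,1/2\}.\end{cases}
\]
Consider the task of estimating all centers to within $\Delta/10$, with probability $1-o(1)$, for every subgaussian mixture.
\begin{itemize}
\item[(i)] If $\nu>\nu^\star$, then the task can be solved in polynomial time.
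\item[(ii)] If $\nu<\nu^\star$ and $\beta>\min\{\alpha,1/2\}$, then no algorithm solves it.
\item[(iii)] If $\nu<\nu^\star$ and $\beta<\min\{\alpha,1/2\}$, then any algorithm that solves it also distinguishes, with polynomial overhead, a pair $\mathsf P,\mathsf Q$ that has $\operatorname{Adv}_K\to0$ for some $K=m^{\Omega(1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $t=\lceil\alpha/\beta\rceil$, so that $\alpha/t<\beta$.
For (i), note that $\nu^\star\geq\alpha+1-\beta$ in both cases.
Hence $m/(wN)$ is smaller than $\Delta^2$ by a power of $m$.
So is the minimum in $R_t(wN,N)$.
This is clear if $\beta>1/2$.
If $t=1$, the term $\sqrt m\,(w^2N)^{-1/2}$ is the geometric mean of $1/w$ and $m/(wN)$.
In the remaining case, the required inequality is exactly $\nu>\nu^\star$.
Now apply Theorem~\ref{thm.round}(i) with $\epsilon$ small, and take centroids.

For (ii), even with labels, the mean of a standard Gaussian cannot be estimated from $wN$ points with error $o(\sqrt{m/(wN)})$.

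For (iii), take the mixture in Theorem~\ref{thm.lower}(i), whose centers are $0$ and a pair of opposite vectors of length $\Delta$.
Run the algorithm, and let $e$ be the direction of the longest estimated center.
Draw $w^{-1}\log m$ more points, and declare $\mathsf P$ if one of them has $|\ip xe|>\Delta/2$.
This happens with probability $1-o(1)$ under $\mathsf P$ and $o(1)$ under $\mathsf Q$.
The test uses $m^{\nu^\star-\Omega(1)}$ points, and so $\operatorname{Adv}_K\to0$ when $K$ is a small power of $m$.
\end{proof}

Our results also locate each step of the staircase up to a constant factor.
Under the logarithmic side conditions of Theorem~\ref{thm.round}, about $m^t$ points suffice at $\Delta^2=Cw^{-1/t}$.
At $\Delta^2=cw^{-1/t}\ll\sqrt m$, low-degree polynomials need about $m^{t+1}/\Delta^4$.

Two limitations should be stated.
First, Corollary~\ref{cor.main}(iii) is evidence of hardness, and not an unconditional bound on all efficient algorithms.
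Second, our bounds match over the class of mixtures with a given smallest weight.
If the $k$ weights are promised to be equal, then the steps are in the same places and the power of $m/\Delta^4$ is the same, but the lower bound $k(m/\Delta^4)^t$ and the upper bound $k^2(m/\Delta^4)^t$ differ by a factor of $k$.
We leave this factor open.

\section{Proof of Theorem~\ref{thm.cert}}\label{sec.cert}

Let $\|\cdot\|$ denote the spectral norm.
Besides Gaussian concentration and hypercontractivity, we use three known inequalities.
\begin{itemize}
\item[(F1)] \emph{Talagrand's comparison theorem}~\cite{Tal}, \cite[Section~8.6]{Ver}.
Let $Y$ be a centered random vector satisfying \eqref{eq.subg}, let $G$ be standard Gaussian in the same space, and let $\rho$ be a seminorm with $\rho(y)\leq b|y|$.
Then $\mathbb P\big(\rho(Y)>C(\E\rho(G)+bs)\big)\leq2e^{-s^2}$ for all $s\geq0$, with $C$ universal.
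\item[(F2)] \emph{The noncommutative Burkholder inequality}~\cite{JX}, stated for the spectral norm.
If $Y_l$ are symmetric $H\times H$ martingale differences, $\E_l$ is expectation given the past, and $p\geq2$, then
\[
\Big(\E\Big\|\sum_lY_l\Big\|^p\Big)^{1/p}\leq C_pH^{1/p}\bigg[\Big(\E\Big\|\sum_l\E_lY_l^2\Big\|^{p/2}\Big)^{1/p}+\Big(\sum_l\E\|Y_l\|^p\Big)^{1/p}\bigg].
\]
\item[(F3)] If $Y_l$ are independent positive semidefinite $H\times H$ matrices, then $\E\|\sum_lY_l\|\lesssim\|\sum_l\E Y_l\|+\log(2H)\,\E\max_l\|Y_l\|$; see~\cite{Tro}.
\end{itemize}

\medskip
By (F1), it will suffice to treat independent standard Gaussian vectors $g_1,\ldots,g_N$.
Put
\[
u:=\frac1n\sum_iz_ig_i,\qquad s:=|u|^2.
\]
For polynomials $f,f'$ in $z$, write $f\sle f'$ if $f'-f$ is a sum of squares plus multiples of the subset constraints, with all degrees bounded in terms of $t$ and $\epsilon$.
Such relations can be added, and multiplied by polynomials that are $\sge0$.
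They include the Cauchy--Schwarz inequality, as well as $0\sle z_i\sle1$.
For $d$ large enough, $s\sle s_*$ implies $\rho^2\leq s_*$.

\begin{lemma}\label{lem.uni}
Let $p$ be a univariate polynomial of degree less than $j$ with nonnegative coefficients.
If $s^j\sle p(s)$, and $s_*>0$ satisfies $2p(s_*)\leq s_*^j$, then $s\sle s_*$.
\end{lemma}

\begin{proof}
A polynomial in $y$ that is nonnegative on $[0,\infty)$ equals $\sigma_0(y)+y\sigma_1(y)$ for some sums of squares $\sigma_0,\sigma_1$, and so its value at $s$ is $\sge0$.
For $y\geq0$, we have $2p(y)\leq y^j+s_*^j$, and therefore $s^j\sle s_*^j$.
Now use $js_*^{j-1}(y-s_*)\leq y^j-s_*^j$.
\end{proof}

With probability at least $9/10$, we have
\begin{equation}\label{eq.event}
\max_i|g_i|^2\lesssim m\ell,\qquad\max_{i\neq j}|\ip{g_i}{g_j}|\lesssim\sqrt m\,\ell,\qquad\|[g_1\cdots g_N]\|^2\lesssim N+m.
\end{equation}

\begin{lemma}\label{lem.basic}
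We have $ns^{2t}\sle\sum_i\ip{g_i}u^{2t}$.
If \eqref{eq.event} holds and $n\geq\sqrt m$, then there is a number $\delta_0\lesssim m^t\ell^{2t}$ such that $|g_i|^2\ip{g_i}u^{2t-2}\sle\delta_0$ for every $i$.
\end{lemma}

\begin{proof}
The binary form $y^{2t}-2tys^{2t-1}+(2t-1)s^{2t}$ is nonnegative, and hence a sum of squares.
Substitute $y=\ip{g_i}u$, multiply by $z_i$, and sum over $i$.
Since $\sum_iz_i\ip{g_i}u=ns$ and $z_i\sle1$, the first claim follows.
Next, Cauchy--Schwarz gives
\[
\ip{g_i}u^2\sle\frac{2|g_i|^4}{n^2}+\frac2{n^2}\Big(\sum_{j\neq i}z_j\Big)\Big(\sum_{j\neq i}z_j\ip{g_i}{g_j}^2\Big)\sle Cm\ell^2.
\]
Raise this to the power $t-1$ and multiply by $|g_i|^2$.
\end{proof}

We will need a well-conditioned way to write powers of $\ip gu$.
Let $h_j(g)$ denote the normalized Hermite tensor of order $j$.
For symmetric tensors $U$ and $U'$, it satisfies $\E\ip U{h_j(g)}\ip{U'}{h_j(g)}=\ip U{U'}$, and different orders are orthogonal.
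Expanding $y^b$ in Hermite polynomials gives
\[
\ip gu^b=\sum_{j\leq b,\ b-j\text{ even}}a_{b,j}\,\ip{h_j(g)}{|u|^{b-j}u^{\otimes j}}
\]
for some constants $a_{b,j}$.
By stacking the terms and rescaling, we obtain polynomial maps $\psi_b$ and $\phi_b$ into a space of dimension $O(m^b)$ such that
\begin{equation}\label{eq.psi}
\ip gu^b=\ip{\psi_b(g)}{\phi_b(u)},\quad|\phi_b(u)|^2=|u|^{2b},\quad\|\E\psi_b(g)\psi_b(g)^\top\|\lesssim1,\quad|\psi_b(g)|^2\lesssim(m+|g|^2)^b.
\end{equation}
The last bound holds because $h_j(g)$ is a fixed combination of symmetrizations of the tensors $g^{\otimes(j-2i)}\otimes I^{\otimes i}$.

For the next two lemmas, take $t\geq2$, and fix an integer $q$ that will be chosen in terms of $\epsilon$.
With $c_t:=(2t-2)\cdot(2t-3)!!$, define the $m\times m$ matrix polynomials
\[
A_i:=\underbrace{\ip{g_i}u^{2t-2}g_ig_i^\top}_{A_i'}+\underbrace{c_ts^{t-2}(sI-uu^\top)}_{A''}.
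\]
The purpose of $A''$ is to make the mean a multiple of the identity.
Indeed, for a deterministic vector $u$,
\begin{equation}\label{eq.mean}
\E\big[\ip gu^{2t-2}gg^\top\big]+A''=(2t-1)!!\,s^{t-1}I.
\end{equation}
For sequences $y=(y_i)_{i\in[N]}$ of $\R^m$-valued polynomials, put
\[
[y,y']:=\sum_iy_i^\top A_iy_i',\qquad[y]^2:=[y,y],\qquad(Ly)_i:=\sum_{l<i}A_ly_l.
\]
By Cauchy--Schwarz, $[y]^2\sge0$.
Let $\mathbf u$ be the constant sequence $(u,\ldots,u)$, and put $\delta:=\delta_0+c_ts^{t-1}$ and $M:=L+\delta$.

\begin{lemma}\label{lem.kato}
If \eqref{eq.event} holds and $n\geq\sqrt m$, then $[M^q\mathbf u]^2\sge2^{-q(q+1)}\,s\,(ns^{2t-1})^{2q+1}$.
\end{lemma}

\begin{proof}
We have $(A_i')^2=|g_i|^2\ip{g_i}u^{2t-2}A_i'$ and $(A'')^2=c_ts^{t-1}A''$.
By Lemma~\ref{lem.basic}, it follows that $|A_iy_i|^2\sle2|A_i'y_i|^2+2|A''y_i|^2\sle2\delta\,y_i^\top A_iy_i$.
Therefore $M$ is accretive:
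\begin{equation}\label{eq.accretive}
2[y,My]=\Big|\sum_iA_iy_i\Big|^2-\sum_i|A_iy_i|^2+2\delta[y]^2\sge\Big|\sum_iA_iy_i\Big|^2.
\end{equation}
For a scalar polynomial $\theta\sge0$, put $y':=My-\theta y$.
Expanding both sides verifies Kato's identity~\cite{Kato}:
\[
[M^2y]^2-\theta^2[My]^2+\theta^4[y]^2=[M^2y-\theta My+\theta^2y]^2+2\theta[y',My'].
\]
The right-hand side is $\sge0$ by \eqref{eq.accretive}.
Taking $\theta=\lambda/\sqrt2$ shows that for every $\lambda\sge0$,
\begin{equation}\label{eq.step}
[My]^2\sge\lambda^2[y]^2\quad\Longrightarrow\quad[M^2y]^2\sge(\lambda/2)^2[My]^2.
\end{equation}

To start the iteration, put $\lambda:=ns^{2t-1}$ and $A:=\sum_iA_i$.
Since $A''u=0$, Lemma~\ref{lem.basic} gives $[\mathbf u]^2=u^\top Au\sge\lambda s$.
By \eqref{eq.accretive},
\[
2[\mathbf u,M\mathbf u]\sge|Au|^2\sge2\lambda\,u^\top Au-\lambda^2s\sge\lambda[\mathbf u]^2,
\]
and so
\[
[M\mathbf u]^2\sge\lambda[\mathbf u,M\mathbf u]-\tfrac14\lambda^2[\mathbf u]^2\sge(\lambda/2)^2[\mathbf u]^2.
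\]
Now \eqref{eq.step} gives $[M^{j}\mathbf u]^2\sge(\lambda/2^j)^2[M^{j-1}\mathbf u]^2$ for $j=1,\ldots,q$.
Chain these relations and use $[\mathbf u]^2\sge\lambda s$.
\end{proof}

Observe that $(L^j\mathbf u)_i=S_{j,i}u$, where $S_{0,i}:=I$ and $S_{j,i}:=\sum_{l<i}A_lS_{j-1,l}$.
Put
\[
\Theta:=N+\sqrt{Nm^t}+m^{t-1/2}.
\]

\begin{lemma}\label{lem.chain}
With probability at least $9/10$, for all $j\leq q$, $i\in[N]$ and $a,b\in[m]$,
\[
(S_{j,i})_{ab}^2\sle C(mN)^2\,(\Theta s^{t-1})^{2j}.
\]
\end{lemma}

\begin{proof}
We prove this with $u$ as an indeterminate, so the dependence of $u$ on the $g_i$ plays no role.
Write $\psi=\psi_{t-1}$, $\phi=\phi_{t-1}(u)$ and $F(g)=\psi(g)\psi(g)^\top$, and let $g(a)$ denote the $a$th coordinate of $g$.
Define symmetric matrices
\[
Q_{ab}(g):=g(a)g(b)F(g)-\E\big[g(a)g(b)F(g)\big]+(2t-1)!!\,1_{\{a=b\}}I.
\]
By \eqref{eq.psi} and \eqref{eq.mean}, we have $(A_i)_{ab}=\phi^\top Q_{ab}(g_i)\phi$.
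Thus $(S_{j,i})_{ab}=\ip{\phi^{\otimes j}}{W_{j,i}^{ab}\phi^{\otimes j}}$, where
\begin{equation}\label{eq.W}
W_{0,i}^{ab}:=1_{\{a=b\}},\qquad W_{j,i}^{ab}:=\sum_{l<i}\sum_{c=1}^mQ_{ac}(g_l)\otimes W_{j-1,l}^{cb}.
\end{equation}
Cauchy--Schwarz then gives $(S_{j,i})_{ab}^2\sle\|W_{j,i}^{ab}\|^2s^{2j(t-1)}$.
It remains to show that $\|W_{j,i}^{ab}\|\lesssim mN\Theta^j$.

Fix $p\geq4$, and put $\omega_j:=\max_{i,a,b}(\E\|W_{j,i}^{ab}\|^p)^{1/p}$.
Let $\lessapprox$ hide a factor $C_p(mN)^{C'/p}$, where $C'$ depends on $t$ and $q$ but not on $p$.
Our matrices have dimension $O(m^{tq})$, so $\lessapprox$ absorbs the prefactor in (F2).
Fix $a$ and $b$, and put
\[
Z_l:=\sum_cg_l(c)W_{j-1,l}^{cb},\qquad Y_l:=g_l(a)F(g_l)\otimes Z_l,\qquad\chi_l:=\max_c\|W_{j-1,l}^{cb}\|.
\]
The matrices $W_{j-1,l}^{cb}$ depend only on $g_1,\ldots,g_{l-1}$.
With $\E_l$ denoting expectation given these vectors, \eqref{eq.W} becomes
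\begin{equation}\label{eq.mart}
W_{j,i}^{ab}=\sum_{l<i}(Y_l-\E_lY_l)+(2t-1)!!\sum_{l<i}I\otimes W_{j-1,l}^{ab}.
\end{equation}
We have $(\E\chi_l^p)^{1/p}\leq m^{1/p}\omega_{j-1}$.
Applying (F2) conditionally to the sum defining $Z_l$ gives $(\E_l\|Z_l\|^{3p})^{1/(3p)}\lessapprox\sqrt m\,\chi_l$.
By H\"older's inequality and \eqref{eq.psi},
\[
(\E\|Y_l\|^p)^{1/p}\lessapprox m^{t-1/2}\omega_{j-1}.
\]
Next, $Y_l^2\preceq\zeta_l\,F(g_l)\otimes I$ in the semidefinite order, where $\zeta_l:=g_l(a)^2|\psi(g_l)|^2\|Z_l\|^2$ satisfies $(\E_l\zeta_l^2)^{1/2}\lessapprox m^t\chi_l^2$.
For a unit vector $y$, the polynomial $\ip y{\psi(g)}$ has bounded degree and bounded second moment, so its fourth moment is bounded by hypercontractivity.
Hence
\[
\|\E_lY_l^2\|\leq\max_{|y|=1}\E_l\big[\zeta_l\ip y{\psi(g_l)}^2\big]\lessapprox m^t\chi_l^2.
\]
By (F2), the first sum in \eqref{eq.mart} has $L^p$ norm $\lessapprox(\sqrt{Nm^t}+m^{t-1/2})\omega_{j-1}$.
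The second has $L^p$ norm $\lesssim N\omega_{j-1}$.
Thus $\omega_j\lessapprox\Theta\omega_{j-1}$, and so $\omega_j\lessapprox\Theta^j$.
By Markov's inequality and a union bound over $qNm^2$ indices, all of the bounds $\|W_{j,i}^{ab}\|\lessapprox\Theta^j$ hold with probability at least $9/10$.
Finally, choose $p\geq C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cert}]
As a function on $\R^{mN}$, $\rho$ is a supremum of seminorms.
By Cauchy--Schwarz, it is at most $n^{-1/2}$ times the Euclidean norm.
By independence, the concatenation of the $r_i$ satisfies \eqref{eq.subg}.
Since $R\geq1$, both conclusions follow from (F1) once we know that $\E\rho(g_1,\ldots,g_N)\lesssim\sqrt R$.
By Gaussian concentration, this mean is within $O(1)$ of the median.
It therefore suffices to prove that $s\sle CR$ with probability at least $4/5$.

First suppose that $N\geq m^t\log(2m)$ and $R=(N/n)^{1/t}$.
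By (F3) and \eqref{eq.psi},
\[
\E\Big\|\sum_i\psi_t(g_i)\psi_t(g_i)^\top\Big\|\lesssim N+\log(2m)(m+\log N)^t\lesssim N.
\]
So with probability at least $4/5$, Lemma~\ref{lem.basic} gives $ns^{2t}\sle\sum_i\ip{\psi_t(g_i)}{\phi_t(u)}^2\sle CNs^t$, and Lemma~\ref{lem.uni} finishes this case.

For the main claim, put $Y:=R_t(n,N)\geq1$ and $\kappa:=N/n$, and assume \eqref{eq.event}.
Bounding $s=n^{-2}\sum_{i,j}z_iz_j\ip{g_i}{g_j}$ term by term gives $s\sle C\ell(m/n+\sqrt m)$, which suffices if $Y\geq\sqrt m$.
If $Y<\sqrt m$, then the definition of $R_t$ gives
\begin{equation}\label{eq.conditions}
n\geq m/Y>\sqrt m,\qquad Y^t\geq\kappa,\qquad n\geq\kappa\,(m/Y^2)^t.
\end{equation}
Replace $t$ by the least positive integer with $Y^t\geq\kappa$.
This preserves \eqref{eq.conditions}, since $m/Y^2>1$.
If now $t=1$, then \eqref{eq.event} gives $s\sle C(N+m)/n\leq2CY$.

Otherwise, $t\geq2$ and $\kappa>Y^{t-1}\geq Y$.
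Assume also the event of Lemma~\ref{lem.chain}.
Since $y^\top A_iy\sle\delta|y|^2$ for every polynomial vector $y$, we have
\[
[L^j\mathbf u]^2\sle\delta s\sum_{i,a,b}(S_{j,i})_{ab}^2\sle Cm^4N^3\,\delta s\,(\Theta s^{t-1})^{2j}.
\]
Expand $M^q=(L+\delta)^q$ by the binomial theorem and compare with Lemma~\ref{lem.kato}:
\[
s\,(ns^{2t-1})^{2q+1}\sle C\sum_{j=0}^q\delta^{2(q-j)}[L^j\mathbf u]^2\sle Cm^4N^3\,s\,(\delta_0+\Theta s^{t-1})^{2q+1}.
\]
Lemma~\ref{lem.uni} then gives
\begin{equation}\label{eq.final}
s\sle C(m^4N^3)^{1/(2q+1)}\max\big\{(\Theta/n)^{1/t},\ (\delta_0/n)^{1/(2t-1)}\big\}.
\end{equation}
By \eqref{eq.conditions}, we have $N\geq\kappa^2m^t/Y^{2t}\geq m^t/Y^2\geq m^{t-1}$.
Hence $m^{t-1/2}\leq\sqrt{Nm^t}$, and
\[
\Theta/n\leq\kappa+2\kappa\sqrt{m^t/N}\leq3Y^t.
\]
Also $n\geq m^t/Y^{2t-1}$, and so $\delta_0/n\lesssim\ell^{2t}Y^{2t-1}$.
The maximum in \eqref{eq.final} is therefore $O(\ell^2Y)$.
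Choosing $q\geq4/\epsilon$ completes the proof.
\end{proof}

\section{Denoising}\label{sec.denoise}

We compare the optimizer of \eqref{eq.lift} with a feasible point that never mixes clusters.

\begin{proof}[Proof of Theorem~\ref{thm.denoise}]
For every feasible $X$, symmetry and $X1=1$ give
\[
\Tr(DX)=\sum_{i,j}X_{ij}|\mu_i-\mu_j|^2+4\sum_{i,j}X_{ij}\ip{r_i}{\mu_i-\mu_j}+2\sum_i|r_i|^2-2\sum_{i,j}X_{ij}\ip{r_i}{r_j}.
\]
By \eqref{eq.rho}, the last sum lies in $[0,N\rho^2]$.
Choose cluster $a$ with probability $n_a/N$, and then choose a uniform $n$-subset of it.
The resulting expectation is feasible, and its objective value is at most $2\sum_i|r_i|^2$.

Let $\xi_i$ be the largest value of $|\ip{r_i}{\gamma_b-\mu_i}|/|\gamma_b-\mu_i|$ over the centers $\gamma_b\neq\mu_i$ (or zero, if there are none).
For the optimal $X$, put $E:=\sum_{i,j}X_{ij}|\mu_i-\mu_j|^2$.
Then
\[
E\leq4\sum_{i,j}X_{ij}\xi_i|\mu_i-\mu_j|+2N\rho^2\leq\frac E2+8\sum_i\xi_i^2+2N\rho^2.
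\]
Since $X$ is stochastic and positive semidefinite, we have $X^2\preceq X$, and so $\sum_i|\sum_jX_{ij}r_j|^2\leq N\rho^2$.
By Jensen's inequality,
\[
\sum_i|c_i-\mu_i|^2\leq2E+2N\rho^2\leq32\sum_i\xi_i^2+10N\rho^2.
\]
Finally, \eqref{eq.subg} gives $\E\xi_i^2\lesssim\log(2k)\leq\log(2N/n)\lesssim R$, and Theorem~\ref{thm.cert} gives $\E\rho^2\lesssim R$.
\end{proof}

\section{Rounding}\label{sec.round}

We track the pairs of centers that a list $\cE$ fails to distinguish by the potential
\[
\Phi(\cE):=\sum_{a\neq b}p_ap_b\,\omega_{ab}\,\Delta_{ab}^2,\qquad p_a:=\frac{n_a}N,\qquad\omega_{ab}:=e^{-|\gamma_a-\gamma_b|_\cE/\tau}.
\]
Each solution of \eqref{eq.pair} removes a constant fraction of it.

\begin{lemma}\label{lem.progress}
Put $N_0:=N/B$.
Suppose that a batch contains $n_a'\in[p_aN_0/2,\,2p_aN_0]$ points of each cluster $a$, and that its noise vectors satisfy $|r_i|_\cE\leq\tau$ and $\rho\leq\Delta/8$.
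Then the updated list $\cE'$ satisfies
\[
\Phi(\cE')\leq(1-c_0)\Phi(\cE)+\eta,\qquad\eta:=\sup_{y\geq\Delta}y^2e^{-\sqrt{c_0}\,y/\tau}.
\]
\end{lemma}

\begin{proof}
We may assume that $k\geq2$.
For $i$ in cluster $a$ and $j$ in cluster $b$, the right-hand side of the constraint in \eqref{eq.pair} lies between $e^{-2}\omega_{ab}$ and $e^2\omega_{ab}$.
For each $a\neq b$, place mass $e^{-2}\omega_{ab}n_a'n_b'$ on a pair of independent uniform $n$-subsets of clusters $a$ and $b$.
This is feasible.
Every such pair has $|v|\geq\Delta_{ab}-2\rho\geq3\Delta_{ab}/4$, and so $|v|^2-\Delta^2/4\geq\Delta_{ab}^2/4$.
Thus the optimizer $\pE$, with $V:=\pE|v|^2$, satisfies
\begin{equation}\label{eq.value}
V-\frac{\Delta^2}4\,\pE1\geq\frac{N_0^2}{16e^2}\,\Phi(\cE)>0.
\end{equation}

Write $v=v_\mu+v_r$ according to $x_i=\mu_i+r_i$.
By \eqref{eq.rho} and \eqref{eq.value}, we have $\pE|v_r|^2\leq4\rho^2\,\pE1\leq V/4$.
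Cauchy--Schwarz then gives $\pE\ip{v_\mu}v\geq V/2$.
Put $\pi_{ij}:=\pE[z_iz_j']/n^2$, and when $\pi_{ij}>0$, put $v_{ij}:=\pE[z_iz_j'v]/\pE[z_iz_j']$.
(If $\pi_{ij}=0$, then $\pE[z_iz_j'v]=0$ by Cauchy--Schwarz.)
Modulo the subset constraints, we have $n^2v_\mu=\sum_{i,j}z_iz_j'(\mu_i-\mu_j)$ and $\sum_{i,j}z_iz_j'=n^2$.
Therefore
\[
\sum_{i,j}\pi_{ij}\ip{\mu_i-\mu_j}{v_{ij}}\geq\frac V2,\qquad\sum_{i,j}\pi_{ij}|v_{ij}|^2\leq\frac1{n^2}\sum_{i,j}\pE\big[z_iz_j'|v|^2\big]=V.
\]
Since $\cE'$ contains the direction of every nonzero $v_{ij}$, another application of Cauchy--Schwarz gives $\sum_{i,j}\pi_{ij}|\mu_i-\mu_j|_{\cE'}^2\geq V/4$.
Combining this with \eqref{eq.value} and $\pi_{ij}\leq e^2\omega_{ab}$, we get
\[
\sum_{a\neq b}p_ap_b\,\omega_{ab}\,|\gamma_a-\gamma_b|_{\cE'}^2\geq\frac{\Phi(\cE)}{256e^4}=2c_0\Phi(\cE).
\]
Since $|\gamma_a-\gamma_b|_{\cE'}\leq\Delta_{ab}$, the pairs with $|\gamma_a-\gamma_b|_{\cE'}^2\geq c_0\Delta_{ab}^2$ must contribute at least $c_0\Phi(\cE)$ to $\Phi(\cE)$.
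They contribute at most $\eta$ to $\Phi(\cE')$, and no other term increases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.round}]
For $C$ large, each of the following holds with probability at least $1-1/(4N)$:
\begin{itemize}
\item[(a)] Every batch has the cluster counts required by Lemma~\ref{lem.progress}.
\item[(b)] Every batch with these counts has $\rho\leq\Delta/8$.
\item[(c)] $|\ip{r_i}e|\leq\tau$ whenever $e$ is a direction computed from batches that do not contain $x_i$.
\item[(d)] $|r_i|\leq r_0$ for every $i$, where $r_0=O(\sqrt{m+\ell})$.
\end{itemize}
Indeed, (a) follows from Chernoff's bound, since $wN/B$ is a large multiple of $\ell$.
For the others, condition on the split.
A batch with the counts in (a) has size $N'\geq N/(2B)$, with $N'/n\leq8/w$ and $n\geq wN/(4B)$.
In case (i), we then have $R_t(n,N')\lesssim\ell R_t(wN,N)$, and (b) follows from Theorem~\ref{thm.cert} with $\epsilon/2$ in place of $\epsilon$.
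In case (ii), we have $N'\geq m^t\log(2m)$, and (b) follows from the last sentence of that theorem.
For (c), there are at most $BN^3$ pairs $(i,e)$, and by independence each fails with probability at most $2e^{-8\ell}$.
Finally, (d) is the standard norm bound for subgaussian vectors.

Assume (a)--(d), and fix a fold.
If $\Delta_{ab}\geq8r_0$, then the direction $e$ of the difference between first-batch points of clusters $a$ and $b$ has $|\ip{\gamma_a-\gamma_b}e|\geq\Delta_{ab}-4r_0\geq\Delta_{ab}/2$.
The initial list therefore has
\[
\Phi\leq64r_0^2+\sup_{y\geq0}y^2e^{-y/(2\tau)}\lesssim m+\ell.
\]
Since $\Delta\geq C\ell^{3/2}$, we have $\eta\leq c_0e^{-5\ell}$.
After $T$ applications of Lemma~\ref{lem.progress},
\[
\Phi(\cE)\leq e^{-10\ell}\,O(m+\ell)+e^{-5\ell}<e^{-4}N^{-2},
\]
where we use that $N\geq C\ell^2$ is large.
As $p_ap_b\Delta_{ab}^2\geq N^{-2}$, this forces $|\gamma_a-\gamma_b|_\cE>4\tau$ for all $a\neq b$.
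By (c), two points outside the fold then satisfy $|x_i-x_j|_\cE\leq2\tau$ exactly when they belong to the same cluster.
\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}\label{sec.lower}

Following~\cite{DKS17,DKPZ}, we hide a moment-matching mixture in a random subspace.
Let $f$ be a square-integrable density with respect to the standard Gaussian measure on $\R^r$, and extend this distribution to $\R^m$ by independent standard Gaussian coordinates.
Write $f=1+\sum_{j\geq1}\ip{U_j}{h_j}$ with symmetric tensors $U_j$.
We bound the advantage through orthogonal invariants, in the spirit of~\cite{KMW}.

\begin{lemma}\label{lem.lowdeg}
Suppose that $U_j=0$ for $1\leq j<2t$.
For $j\geq2t$, suppose that $U_j$ and all of its iterated partial traces have squared Frobenius norm at most $b\,j^{j/2}\Delta^{2j}$.
If $\Delta\geq1$ and $K\leq\sqrt m/(2\Delta^2)$, then
\[
\operatorname{Adv}_K^2\leq2\exp\big(2Nb(K^2\Delta^4/m)^t\big)-2.
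\]
\end{lemma}

\begin{proof}
The quantity $\operatorname{Adv}_K^2$ is the squared $L^2(\mathsf Q)$ norm of the part of $d\mathsf P/d\mathsf Q$ with Hermite degree between $1$ and $K$.
Consider the component of degree $j_i$ in $x_i$ for each $i$.
Put $S:=\sum_ij_i$ and $U:=\bigotimes_iU_{j_i}$, where $U_0:=1$.
This component has squared norm $\|\E_OO^{\otimes S}U\|_{\mathrm F}^2$, where $O$ is Haar-distributed.
The operator $\E_OO^{\otimes S}$ is the orthogonal projection onto the invariant tensors.
These are zero for odd $S$.
For even $S$, they are spanned by the tensors $I_\pi$, where $\pi$ is a perfect matching of the $S$ indices and $I_\pi$ is the corresponding product of identity matrices.

The Gram matrix of the $I_\pi$ has nonnegative entries, diagonal entries $m^{S/2}$, and row sums
\[
m(m+2)\cdots(m+S-2)\leq m^{S/2}e^{S^2/(4m)}\leq\tfrac32m^{S/2}.
\]
By Gershgorin's theorem, its least eigenvalue is at least $m^{S/2}/2$.
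The squared norm of the projection is thus at most $2m^{-S/2}\sum_\pi\ip U{I_\pi}^2$.

To bound $\ip U{I_\pi}$, first contract the pairs of $\pi$ that lie within a single factor $U_{j_i}$, which produces partial traces.
Then merge the factors one at a time, contracting all shared indices.
Each merger is a matrix product, and the Frobenius norm is submultiplicative.
Hence $\ip U{I_\pi}^2\leq\prod_{i:j_i>0}bK^{j_i/2}\Delta^{2j_i}$.
There are at most $K^{S/2}$ matchings, and so summing over $(j_1,\ldots,j_N)\neq0$ gives
\[
\operatorname{Adv}_K^2\leq2\Big(1+b\sum_{j\geq2t}\big(K\Delta^2/\sqrt m\big)^j\Big)^N-2.
\]
The geometric series has ratio at most $1/2$, and the result follows.
\end{proof}

In both constructions below, each component has independent coordinates.
Each coordinate is either a unit-variance Gaussian or has density at most twice the standard Gaussian density $\varphi$.
The components therefore satisfy \eqref{eq.subg} after a universal rescaling.

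\begin{proof}[Proof of Theorem~\ref{thm.lower}(i)]
Take $r=1$, and let $\operatorname{He}_j$ denote the monic Hermite polynomials.
We use the moment correction of~\cite{DKS17}.
Let $h$ be an even polynomial of degree at most $2t-2$, multiplied by the indicator of $[-1,1]$, such that
\[
\int h\varphi=0,\qquad\int h\operatorname{He}_{2j}\varphi=-2w\Delta^{2j}\quad(1\leq j\leq t-1).
\]
In the basis $\operatorname{He}_0,\operatorname{He}_2,\ldots,\operatorname{He}_{2t-2}$, the matrix of this linear system is a positive definite Gram matrix that depends only on $t$.
So $h$ exists, and $\sup|h|\lesssim w\Delta^{2t-2}$.
For $c$ small, we have $\sup|h|\leq1/2$ and $w\leq1/4$.

Mix $\mathcal N(\Delta,1)$ and $\mathcal N(-\Delta,1)$, each of weight $w$, with the centered density $(1+h/(1-2w))\varphi$, of weight $1-2w$.
Then $U_j=0$ for odd $j$, and for even $j\geq2$,
\[
\sqrt{j!}\,U_j=2w\Delta^j+\int h\operatorname{He}_j\varphi.
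\]
Thus $U_j=0$ for $1\leq j<2t$, while $|U_j|\leq2w\Delta^j+\sup|h|\lesssim w\Delta^j$ for $j\geq2t$.
Apply Lemma~\ref{lem.lowdeg} with $b=Cw^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(ii)]
Index the coordinates of $\R^r$ by the field $\mathbb F_r$, and let $\operatorname{tr}\colon\mathbb F_r\to\mathbb F_2$ be the trace.
Let $\Gamma$ consist of the sign vectors
\[
\pm\Big((-1)^{\operatorname{tr}(a_1x+a_2x^3+\cdots+a_{t-1}x^{2t-3})}\Big)_{x\in\mathbb F_r},\qquad a_1,\ldots,a_{t-1}\in\mathbb F_r.
\]
This is the dual of an extended BCH code, and we use two classical facts about it~\cite[Chapter~9]{MS}.
By the Carlitz--Uchiyama bound, vectors with different parameters have inner product at most $(2t-4)\sqrt r$.
For $r\geq C$, it follows that $|\Gamma|=k$ and that all squared distances in $\Gamma$ are at least $\pi r/2$.
By the BCH bound, every nonempty member of
\[
\mathcal J:=\Big\{J\subseteq\mathbb F_r:\prod_{x\in J}\sigma_x=1\text{ for all }\sigma\in\Gamma\Big\}
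\]
has at least $2t$ elements.
Since $\mathcal J$ is closed under symmetric differences, two distinct members of size $i$ cannot share $i-t+1$ elements.
Thus $\mathcal J$ has at most $r^{i-t+1}=2r^i/k$ members of each size $i\geq2t$.

Put $\theta:=\Delta/\sqrt r\leq1$.
Give the component indexed by $\sigma\in\Gamma$ the density $\prod_x(1+\theta\sigma_x\operatorname{sign}y_x)\varphi(y_x)$.
Its mean is $\theta\sqrt{2/\pi}\,\sigma$, and so the separation is at least $\Delta$.
Since $\Gamma$ is a group under entrywise multiplication, averaging over it gives
\[
f(y)=\sum_{J\in\mathcal J}\theta^{|J|}\prod_{x\in J}\operatorname{sign}y_x.
\]
Hence $U_j=\sum_J\theta^{|J|}U_{j,J}$, summed over $J\in\mathcal J$ with $2t\leq|J|\leq j$, where $U_{j,J}$ is the order-$j$ Hermite coefficient of $\prod_{x\in J}\operatorname{sign}y_x$.
In particular, $U_j=0$ for $1\leq j<2t$.

The tensor $U_{j,J}$ has norm at most $1$.
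It is supported on the index tuples in $J^j$ in which every element of $J$ occurs an odd number of times.
A partial trace preserves this parity property, and it multiplies the squared norm by at most $|J|\leq j$.
So the terms for different $J$ remain orthogonal, and every iterated partial trace of $U_j$ has squared norm at most
\[
j^{j/2}\sum_{i=2t}^j\frac{2r^i}k\,\theta^{2i}\leq\frac4k\,j^{j/2}\Delta^{2j}.
\]
Apply Lemma~\ref{lem.lowdeg} with $b=4/k$.
\end{proof}

The sets $\Gamma$ above are stable isogons in the sense of~\cite{MVW}.
Indeed, sign changes by members of $\Gamma$ act transitively on $\Gamma$, and the translations of $\mathbb F_r$ preserve $\Gamma$ while fixing only the multiples of the all-ones vector.
For $t=2$, $\Gamma$ is the orthoplex, which is the configuration used in~\cite{MVW} to study the limits of $k$-means.

\begin{thebibliography}{DHPT24b}
\small

\bibitem[CV26]{CV}
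A.~Carpentier and N.~Verzelen.
Low-degree lower bounds for clustering in moderate dimension.
arXiv:2602.23023, 2026.

\bibitem[DHPT24a]{DHPTa}
I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel.
SoS certifiability of subgaussian distributions and its algorithmic applications.
arXiv:2410.21194, 2024.

\bibitem[DHPT24b]{DHPTb}
I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel.
SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more.
arXiv:2412.21203, 2024.

\bibitem[DKPZ23]{DKPZ}
I.~Diakonikolas, D.~M. Kane, T.~Pittas, and N.~Zarifis.
SQ lower bounds for learning bounded covariance GMMs.
arXiv:2306.13057, 2023.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In \emph{FOCS}, 2017.

\bibitem[DKS18]{DKS18}
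I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
List-decodable robust mean estimation and learning mixtures of spherical Gaussians.
In \emph{STOC}, 2018.

\bibitem[EGV24]{EGV}
B.~Even, C.~Giraud, and N.~Verzelen.
Computation-information gap in high-dimensional clustering.
arXiv:2402.18378, 2024.

\bibitem[FC18]{FC}
Y.~Fei and Y.~Chen.
Hidden integrality of SDP relaxations for sub-Gaussian mixture models.
In \emph{COLT}, 2018.

\bibitem[GV18]{GV}
C.~Giraud and N.~Verzelen.
Partial recovery bounds for clustering with the relaxed $K$-means.
\emph{Math. Stat. Learn.}, 1, 2018.

\bibitem[HL18]{HL}
S.~B. Hopkins and J.~Li.
Mixture models, robustness, and sum of squares proofs.
In \emph{STOC}, 2018.

\bibitem[JX03]{JX}
M.~Junge and Q.~Xu.
Noncommutative Burkholder/Rosenthal inequalities.
\emph{Ann. Probab.}, 31, 2003.

\bibitem[Kat71]{Kato}
T.~Kato.
On an inequality of Hardy, Littlewood, and P\'olya.
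\emph{Adv. Math.}, 7, 1971.

\bibitem[KMW24]{KMW}
D.~Kunisky, C.~Moore, and A.~S. Wein.
Tensor cumulants for statistical inference on invariant distributions.
In \emph{FOCS}, 2024.

\bibitem[KSS18]{KSS}
P.~K. Kothari, J.~Steinhardt, and D.~Steurer.
Robust moment estimation and improved clustering via sum of squares.
In \emph{STOC}, 2018.

\bibitem[KWB19]{KWB}
D.~Kunisky, A.~S. Wein, and A.~S. Bandeira.
Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio.
arXiv:1907.11636, 2019.

\bibitem[Las01]{Las}
J.~B. Lasserre.
Global optimization with polynomials and the problem of moments.
\emph{SIAM J. Optim.}, 11, 2001.

\bibitem[LL22]{LL}
A.~Liu and J.~Li.
Clustering mixtures with almost optimal separation in polynomial time.
In \emph{STOC}, 2022.

\bibitem[MS77]{MS}
F.~J. MacWilliams and N.~J.~A. Sloane.
\emph{The Theory of Error-Correcting Codes}.
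North-Holland, 1977.

\bibitem[MVW16]{MVW}
D.~G. Mixon, S.~Villar, and R.~Ward.
Clustering subgaussian mixtures by semidefinite programming.
arXiv:1602.06612, 2016.

\bibitem[PW07]{PW}
J.~Peng and Y.~Wei.
Approximating $K$-means-type clustering via semidefinite programming.
\emph{SIAM J. Optim.}, 18, 2007.

\bibitem[RV17]{RV}
O.~Regev and A.~Vijayaraghavan.
On learning mixtures of well-separated Gaussians.
In \emph{FOCS}, 2017.

\bibitem[SCV18]{SCV}
J.~Steinhardt, M.~Charikar, and G.~Valiant.
Resilience: A criterion for learning in the presence of arbitrary outliers.
In \emph{ITCS}, 2018.

\bibitem[Tal87]{Tal}
M.~Talagrand.
Regularity of Gaussian processes.
\emph{Acta Math.}, 159, 1987.

\bibitem[Tro16]{Tro}
J.~A. Tropp.
The expected norm of a sum of independent random matrices: An elementary approach.
In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem[Ver18]{Ver}
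R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
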